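\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}_{\chi}}
\newcommand{\dopt}{\Delta_{\mathrm{opt}}}
\newcommand{\eemb}{\epsilon_{\mathrm{embed}}}
\newcommand{\done}{\hfill$\square$}

\title{The HySim-LLM Fine-Tuning Bound: A Three-Point Counterexample and Short Proofs of Corrected Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labeled data in a specialized domain are scarce, a language model can be fine-tuned on other data, weighted by their similarity to that domain. The main theorem of HySim-LLM (arXiv:2510.07796) asserts a bound on the resulting change in target loss. No proof of that theorem at full strength, simpler or otherwise, can exist, because the statement is false. It fails for a one-parameter model on three inputs, with identical source and target distributions and exact embeddings. After giving this counterexample, we prove two replacements: (1) the original inequality holds, by arguments of a few lines, if training stops at a gradient tolerance or is checked on held-out target data, and (2) for the unmodified weighted minimizer, it holds under standard regularity conditions once a bias term is added. The order of the dependence on the tolerance and the coefficient of the bias term are both optimal.
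\end{abstract}

\section{Introduction}
Annotated examples for tasks such as pharmacokinetic table extraction are expensive, so a model for these tasks has to learn largely from data collected elsewhere. Such data can also make the model worse. A practitioner would therefore like to know in advance how much harm fine-tuning can do.

Jaberi-Douraki, Sholehrasa, Xu and Ampadi Ramachandran \cite{hysim} address this question for large language models (LLMs). Their method, HySim-LLM, discounts each source example exponentially in its embedding distance from the target centroid. Their main theorem \cite[Theorem~1]{hysim}, which we call the \emph{HySim bound}, limits the increase in target loss by sampling terms, an embedding error, and a multiple of the decrease in weighted source loss. It is supported by a proof sketch, and we know of no later proof or correction. Their second theorem, on denoising, is a separate statement that we do not treat.

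The sketch handles the similarity weights as though they were importance weights. This step cannot be repaired, since similarity weights can create a distribution shift where there was none. We establish three results:
\begin{enumerate}
    \item a counterexample to the HySim bound, for every value of the weighting parameter and every choice of constants;
    \item short proofs of the same inequality under either of two safeguards on training; and
    \item a corrected bound, with an optimal coefficient on the bias term, for training without safeguards.
\end{enumerate}

The second result adds hypotheses, and the third also changes the conclusion. Neither is a proof of the original statement, and the first result shows that some change is unavoidable.

\section{Related Work}
\subsection*{Failures of Reweighting}
Shimodaira \cite{shimodaira} showed that, in a misspecified model, the limit of a weighted likelihood estimator depends on the weights. Ben-David, Lu, Luu and P\'al \cite{impossibility} gave examples in which adaptation by reweighting fails. Our Theorem~1 uses the mechanism in \cite{shimodaira}. Its contribution is to realize that mechanism with centroid weights, in such a way that the gain on the source is negligible beside the damage on the target.

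\subsection*{Descent Methods and Validation}
Bounding the length of a descent path by the decrease of the objective is an idea of \L ojasiewicz, developed for discrete iterations by Absil, Mahony and Andrews \cite{absil}. Comparison with a baseline on held-out data is a standard protection against negative transfer; a recent instance is \cite[Theorem~3.2]{linli}. Our Theorem~2 observes that each of these known devices yields the HySim inequality directly. Its descent condition is taken from \cite{absil}.

\subsection*{Generalization Bounds for Weighted Samples}
Cortes, Mansour and Mohri \cite{cortes} proved learning bounds for importance weighting, including a bias term for weights other than the density ratio. Awasthi, Cortes and Mohri \cite{awasthi} treat general weights through discrepancy and give a matching lower bound in that quantity. Guo et al.\ \cite{guo} measure the bias on differences of risks, as we do. These are the closest precedents for our Theorem~3, which specializes their type of bias--variance bound to estimated centroid weights. Its proof uses Dudley's chaining \cite{dudley}, and we claim no new technique there.

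\section{Mathematical Framework}

\subsection{Problem Setup}
The source sample $S=\{(x_i,y_i)\}_{i=1}^{n_s}$ and the target sample $T$, of size $n_T$, are independent i.i.d.\ samples from distributions $p_S$ and $p_T$ on labeled examples. The model $f_\theta$ has parameter $\theta\in\Theta\subseteq\R^k$ and fixed pre-trained value $\theta_0\in\Theta$. The loss $\ell(f_\theta(x),y)$ takes values in $[0,B]$ and is $L$-Lipschitz in $\theta$ for the Euclidean norm. Write $L_T(\theta)$ for its expectation under $p_T$, and set
\[
g_\theta(x,y)=\ell(f_\theta(x),y)-\ell(f_{\theta_0}(x),y),
\qquad
G(\theta)=\E_{p_T}g_\theta=L_T(\theta)-L_T(\theta_0).
\]
Throughout, $\eta\in(0,1)$ is a failure probability.

Besides the law of large numbers, the central limit theorem and Markov's inequality, we use only Hoeffding's inequality \cite{hoeffding}: if $\bar Y$ is the mean of $n$ independent variables in $[-b,b]$, then
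\begin{equation}\label{eq:hoeffding}
\Pr\Big(\E\bar Y-\bar Y>b\sqrt{2s/n}\Big)\le e^{-s}\qquad\text{for all }s>0.
\end{equation}

\subsection{Similarity Weights and the Claimed Bound}
Let $\mu$ embed the inputs in $\R^d$, and let $\tilde\mu$ be an approximation with $\|\mu(x)-\tilde\mu(x)\|\le\eemb$ for all $x$. The centroid $\mu_T$ is the mean embedding of the target, taken either over $T$ or under $p_T$. Given $\alpha>0$ and a distance $\dist\ge0$, put
\[
\omega_i=\exp\big(-\alpha\dist(\mu(x_i),\mu_T)\big),
\qquad
L_S^\omega(\theta)=\frac1{n_s}\sum_{i=1}^{n_s}\omega_i\,\ell(f_\theta(x_i),y_i),
\qquad
\Delta(\theta)=L_S^\omega(\theta)-L_S^\omega(\theta_0).
\]
The fine-tuned parameter $\theta_\omega$ is obtained in \cite{hysim} by minimizing the weighted loss, so that $\dopt=\Delta(\theta_\omega)\le0$.

Suppose that $0<\omega_i\le W_{\max}$ and that a divergence between the domains satisfies $D_\chi(p_T\Vert p_S)\le\delta_\chi$. The HySim bound claims that, with probability at least $1-\eta$,
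\begin{equation}\label{eq:claim}
G(\theta_\omega)\le C_1\frac{W_{\max}\delta_\chi}{\sqrt{n_s}}+C_2\,\eemb-C_3\,\dopt+\frac{C_4}{\sqrt{n_T}}.
\end{equation}
Here $C_1,C_2,C_3>0$ depend on $L$ and on the smoothness of the model. The last term appears in \cite{hysim} as $O(1/\sqrt{n_T})$, and we allow $C_4$ to depend on everything except the samples and their sizes. Note that $-C_3\dopt\ge0$, so \eqref{eq:claim} limits harm and does not promise improvement.

\subsection{Theorem 1: A Three-Point Counterexample}
Fix any $\alpha>0$. Let $\dist$ be the cosine distance, a Mahalanobis distance with a fixed positive definite matrix, or the Gaussian-kernel maximum mean discrepancy (MMD) between point masses. Let $f_\theta(x)=\theta$ on $\Theta=[\frac14,\frac34]$, and let $\theta_\omega$ minimize $L_S^\omega$. There are a distribution $p_S=p_T$ on three labeled points and an exact embedding, so that $\delta_\chi=\eemb=0$ and $W_{\max}=1$, with the following properties.
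\begin{enumerate}
\item[(a)] Take the cross-entropy loss, for which $L=4$ and $B=\log4$. For every real $C_3$ there is a $\theta_0$ such that, whatever $C_1,C_2,C_4$ are, \eqref{eq:claim} fails with probability tending to $1$ as $n_s,n_T\to\infty$.
\item[(b)] Take the loss $|\theta-y|$, for which $L=B=1$, and $\theta_0=\frac34$. There is an $\eta_0>0$ such that, whatever $C_1,\dots,C_4$ are, \eqref{eq:claim} fails with probability greater than $\eta_0$ for all sufficiently large $n_s=2n_T$.
\end{enumerate}
Part (a) refutes the HySim bound, with either sign in front of $\dopt$. Part (b) refutes it even if all four constants may depend on the whole learning problem.

\paragraph{Proof.}
Let $x\in\{-1,0,1\}$, $y=|x|$, and $\mu(x)=\tilde\mu(x)=(1,x)$. Each of the three distances satisfies
\[
\dist(\mu(0),\mu(0))=0,\qquad \dist(\mu(1),\mu(0))=\dist(\mu(-1),\mu(0))=r>0,
\]
and the maps $u\mapsto\dist(\mu(x),(1,u))$ are $K$-Lipschitz on $[-1,1]$ for some $K$. Set
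\[
a=e^{-\alpha r},\qquad p=\frac1{1+a},\qquad\text{so that}\quad \tfrac12<p<1\quad\text{and}\quad pa=1-p.
\]
Give mass $p/2$ to each of $x=\pm1$ and mass $1-p$ to $x=0$.

The centroid is $(1,\xi)$, where $\xi$ is either $0$ or the mean of $x$ over $T$. Since $s\mapsto e^{-\alpha s}$ is $\alpha$-Lipschitz on $[0,\infty)$, we have $|\omega_i-a^{y_i}|\le\alpha K|\xi|$. Let $A_y=n_s^{-1}\sum_{i:\,y_i=y}\omega_i$. The law of large numbers gives, in probability,
\[
\xi\to0,\qquad A_0\to1-p,\qquad A_1\to pa=1-p.
\]
Thus the weights make the two labels look equally common, although label $1$ has probability $p>\frac12$.

(a) The loss $L_S^\omega(\theta)=-A_1\log\theta-A_0\log(1-\theta)$ is minimized at the point of $\Theta$ nearest to $A_1/(A_0+A_1)$, so $\theta_\omega\to\frac12$. Take $\theta_0=(1+t)/2$ with $0<t\le\frac12$. Then, in probability,
\begin{equation}\label{eq:limits}
\begin{aligned}
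G(\theta_\omega)&\to p\log(1+t)+(1-p)\log(1-t)=(2p-1)t+O(t^2),\\
\dopt&\to(1-p)\log(1-t^2)=-(1-p)t^2+O(t^4).
\end{aligned}
\end{equation}
Given $C_3$, fix $t$ so small that $G(\theta_\omega)+C_3\dopt$ has a positive limit. Inequality \eqref{eq:claim} says that this quantity is at most $C_4/\sqrt{n_T}$, which tends to $0$.

(b) Now $L_S^\omega(\theta)=A_1+(A_0-A_1)\theta$ and $L_T(\theta)=p-(2p-1)\theta$. Hence $\dopt\to0$ in probability, and so does the right side of \eqref{eq:claim}. On the event $A_0>A_1$, however, $\theta_\omega=\frac14$ and $G(\theta_\omega)=p-\frac12>0$.

This event contains $\{U>\alpha K|\xi|\}$, where $U$ is the mean of the centered, nonconstant variables $1-y_i-ay_i$. By the central limit theorem, $\sqrt{n_s}\,(U,\xi)$ converges in law to a pair $(N,N')$ of independent centered Gaussians, with $N$ nondegenerate. So $\Pr(U>\alpha K|\xi|)\to\Pr(N>\alpha K|N'|)>0$. Take $\eta_0$ to be half of this limit. \done

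\medskip
The example locates the error in the sketch of \cite{hysim}. That argument bounds the sum of its shift and bias terms, which equals $G(\theta_\omega)-\dopt$, by a quantity that vanishes as the samples grow. Importance weighting justifies this for weights equal to the density ratio $dp_T/dp_S$. Here that ratio is $1$, whereas the weights converge to $a^{y_i}$.

Other natural readings of the statement fail on the same example. Normalizing the weights leaves $\theta_\omega$ unchanged and multiplies $\dopt$ by a factor tending to $1/(2-2p)$. Taking $L_T$ to be the empirical loss on $T$, or fixing some $\delta_\chi>0$, changes none of the limits. Finally, the embeddings lie on a line, and with that line as the data manifold the cleaning weights of \cite{hysim} all equal $1$.

In part (a), training moves a distance of order $t$ for a gain of order $t^2$, and no target label is consulted. Removing either feature restores the inequality.

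\subsection{Theorem 2: The Original Inequality for Safeguarded Fine-Tuning}
\begin{enumerate}
\item[(a)] \emph{Gradient tolerance.} Write $F=L_S^\omega$ and fix $c,\tau>0$. Suppose that training produces points $\theta_0,\theta_1,\dots,\theta_J=\theta_\omega$ of $\Theta$ such that, for every $j<J$, the gradient $\nabla F(\theta_j)$ exists and
\begin{equation}\label{eq:descent}
\|\nabla F(\theta_j)\|\ge\tau,\qquad
F(\theta_j)-F(\theta_{j+1})\ge c\,\|\nabla F(\theta_j)\|\,\|\theta_{j+1}-\theta_j\|.
\end{equation}
Then \eqref{eq:claim} holds for every sample, with $C_3=L/(c\tau)$ and any $C_1,C_2,C_4\ge0$.

\item[(b)] \emph{Target check.} Set aside in advance a part $V$ of $T$ with $|V|\ge n_T/2$. Compute the weights and any candidate $\theta'$ with $\Delta(\theta')\le0$ without using $V$. Let $\theta_\omega=\theta'$ if the mean of $g_{\theta'}$ over $V$ is at most $0$, and let $\theta_\omega=\theta_0$ otherwise. Then \eqref{eq:claim} holds with probability at least $1-\eta$, with $C_4=2B\sqrt{\log(1/\eta)}$ and any $C_1,C_2,C_3\ge0$.
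\end{enumerate}

\paragraph{Proof.}
In both cases $\dopt\le0$, so all four terms on the right of \eqref{eq:claim} are nonnegative. It suffices to bound $G(\theta_\omega)$ by one of them.

(a) Since $L_T$ is $L$-Lipschitz, \eqref{eq:descent} gives
\[
G(\theta_\omega)\le L\sum_{j<J}\|\theta_{j+1}-\theta_j\|
\le\frac{L}{c\tau}\sum_{j<J}\big(F(\theta_j)-F(\theta_{j+1})\big)
=-\frac{L}{c\tau}\,\dopt.
\]

(b) Condition on $\theta'$. Since $G(\theta_0)=0$, the event $G(\theta_\omega)>C_4/\sqrt{n_T}$ requires that $\theta'$ be accepted. The mean of $g_{\theta'}$ over $V$ then falls below its expectation by more than $C_4/\sqrt{n_T}\ge B\sqrt{2\log(1/\eta)/|V|}$. As $|g_{\theta'}|\le B$, this has probability at most $\eta$ by \eqref{eq:hoeffding}. \done

\medskip
Ordinary gradient descent satisfies \eqref{eq:descent}. If $\Theta=\R^k$ and $\nabla F$ is $H$-Lipschitz, a step with learning rate $h\le1/H$ lowers $F$ by at least $\frac h2\|\nabla F\|^2$. Stopping once $\|\nabla F\|<\tau$ therefore gives $c=\frac12$ and $C_3=2L/\tau$.

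The order $1/\tau$ in part (a) cannot be improved. In Theorem~1(a), consider the single step from $\theta_0$ to the minimizer. Its length tends to $t/2$, the gradient at $\theta_0$ tends to $4(1-p)t/(1-t^2)$, and the limiting decrease is at least $(1-p)t^2$. Since $(1-t^2)/2>\frac14$, condition \eqref{eq:descent} holds with $c=\frac14$ and $\tau=4(1-p)t$, with probability tending to $1$. By \eqref{eq:limits}, inequality \eqref{eq:claim} then forces $C_3\ge(4(2p-1)-o(1))/\tau$ as $\tau\to0$.

It remains to determine what holds when neither safeguard is used.

\subsection{Theorem 3: A Bias-Corrected Fine-Tuning Bound}
Assume that $m=\E_{p_T}\mu(x)$ exists, that $\sigma^2=\E_{p_T}\|\mu(x)-m\|^2$ is finite, and that
\[
|\dist(u,v)-\dist(u',v')|\le K\big(\|u-u'\|+\|v-v'\|\big)
\]
on the embeddings and centroids that can occur, including $m$. The last condition holds for the Mahalanobis and Gaussian-kernel distances, and for the cosine distance on vectors bounded away from $0$. The weights and centroid may be computed from either $\mu$ or $\tilde\mu$. Define
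\[
w(x)=e^{-\alpha\dist(\mu(x),m)},\qquad Z=\E_{p_S}w,\qquad dq=\frac wZ\,dp_S,\qquad
\rho=\|p_T-q\|_1=\sup_{|\phi|\le1}\big|\E_{p_T}\phi-\E_q\phi\big|.
\]
Thus $q$ is the reweighted source distribution on labeled examples. Fix $R>0$ and put $\lambda=3k+\log(1/\eta)$. With probability at least $1-\eta$, every $\theta$ in $\Theta_R=\{\theta\in\Theta:\|\theta-\theta_0\|\le R\}$ satisfies
\begin{equation}\label{eq:corrected}
G(\theta)\le LR\rho+\frac{\Delta(\theta)}{Z}
+\frac{LR}{Z}\left(4\sqrt{\frac{\lambda}{n_s}}+2\alpha K\eemb+\alpha K\sigma\sqrt{\frac{2}{\eta\,n_T}}\right).
\end{equation}

\paragraph{Proof.}
For $\theta\in\Theta_R$ we have $|g_\theta|\le LR$, and hence $G(\theta)\le LR\rho+Z^{-1}\E_{p_S}[wg_\theta]$. Moreover,
\[
\E_{p_S}[wg_\theta]\le\Delta(\theta)+LR\max_i|\omega_i-w(x_i)|+X(\theta),
\qquad
X(\theta)=\E_{p_S}[wg_\theta]-\frac1{n_s}\sum_{i}w(x_i)g_\theta(x_i,y_i).
\]
We bound the last two terms.

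Let $\bar m$ be the mean of $\mu$ over $T$. The Lipschitz conditions give $|\omega_i-w(x_i)|\le\alpha K(2\eemb+\|\bar m-m\|)$ for all $i$. Since $\E\|\bar m-m\|^2=\sigma^2/n_T$, Markov's inequality gives $\|\bar m-m\|\le\sigma\sqrt{2/(\eta n_T)}$ outside an event of probability at most $\eta/2$.

Let $\mathcal N_0=\{\theta_0\}$, and for $j\ge1$ let $\mathcal N_j$ be a maximal $2^{-j}R$-separated subset of $\Theta_R$. Comparing volumes of balls gives $|\mathcal N_j|\le(1+2^{j+1})^k\le5^{jk}$. Assign to each $u\in\mathcal N_j$ a parent $u'\in\mathcal N_{j-1}$ within distance $2^{1-j}R$. Since $w\le1$, we have $|w(g_u-g_{u'})|\le2^{1-j}LR$. By \eqref{eq:hoeffding} with $s=j\lambda$, the inequalities
\[
X(u)-X(u')\le2^{1-j}LR\sqrt{2j\lambda/n_s}\qquad(j\ge1,\ u\in\mathcal N_j)
\]
all hold outside an event of probability at most $\sum_{j\ge1}5^{jk}e^{-j\lambda}\le\eta\sum_{j\ge1}4^{-j}<\eta/2$.

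Sum these inequalities along the chain of parents. We have $X(\theta_0)=0$, and $\sum_{j\ge1}2^{-j}\sqrt j\le\sqrt2$ by Jensen's inequality. Hence $X\le4LR\sqrt{\lambda/n_s}$ on $\bigcup_j\mathcal N_j$. This set is dense in $\Theta_R$ and $X$ is continuous, so the bound holds on $\Theta_R$. Substituting the two estimates proves \eqref{eq:corrected}. \done

\subsection{Consequences for HySim-LLM}
Under the hypotheses of Theorem~3, suppose that $n_T\le n_s$ and that $\theta_\omega\in\Theta_R$ satisfies $\dopt\le0$. Then \eqref{eq:claim} holds with probability at least $1-\eta$ \emph{after $LR\rho$ is added to its right side}, for any $C_1,C_3\ge0$ and
\[
C_2=\frac{2\alpha KLR}{Z},\qquad C_4=\frac{LR}{Z}\Big(4\sqrt\lambda+\alpha K\sigma\sqrt{2/\eta}\Big).
\]
These constants depend on more than $L$ and smoothness. The added term vanishes when $w$ is proportional to the density ratio, which is the case that the sketch in \cite{hysim} implicitly assumes. Unlike \eqref{eq:claim}, the bound \eqref{eq:corrected} becomes smaller as the weighted source loss falls, so it can guarantee an improvement.

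The added term cannot be replaced by $\kappa LR\rho$ for any $\kappa<1$. In Theorem~1(b) we have $L=1$ and $R=\frac12$, and $q$ gives masses $\frac14,\frac12,\frac14$ to $-1,0,1$. Therefore $\rho=2p-1$ and $LR\rho=p-\frac12$. For large samples this equals $G(\theta_\omega)$ with probability greater than $\eta_0$, while every other term tends to $0$.

\section{Algorithmic Implementation}

\subsection*{Algorithm 1: Safeguarded Similarity-Weighted Fine-Tuning}
The procedure below combines the two safeguards for $\Theta=\R^k$ and an objective with $H$-Lipschitz gradient. Both conclusions of Theorem~2 apply to its output. Since $0\le L_S^\omega\le B$, the loop takes at most $2BH/\tau^2$ steps.

\begin{algorithm}[H]
\caption{Safeguarded Similarity-Weighted Fine-Tuning}
\begin{algorithmic}[1]
\REQUIRE Samples $S$ and $T$ with $n_T\ge2$, initial parameter $\theta_0$, embedding $\mu$, constants $\alpha,\tau,H>0$
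\ENSURE A parameter $\theta_\omega$ satisfying the guarantees of Theorem~2
\STATE Reserve the first $\lceil n_T/2\rceil$ target examples as $V$.
\STATE Form the centroid from the remaining target examples, and then the weights $\omega_i$.
\STATE Set $\theta'\leftarrow\theta_0$.
\WHILE{$\|\nabla L_S^\omega(\theta')\|\ge\tau$}
\STATE Set $\theta'\leftarrow\theta'-H^{-1}\nabla L_S^\omega(\theta')$.
\ENDWHILE
\STATE Return $\theta'$ if its mean loss on $V$ is at most that of $\theta_0$; otherwise return $\theta_0$.
\end{algorithmic}
\end{algorithm}

\section{Future Work}
\subsection{Choice of the Weighting Parameter}
The triangle inequality gives $\rho\le\|p_T-p_S\|_1+\E_{p_S}|w/Z-1|$. The second term is the distortion introduced by the weights, and it is the only one present in Theorem~1. Whether some $\alpha>0$ reduces $\rho$ on real pharmacokinetic data is an empirical question that our results leave open.

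\subsection{Stochastic Optimizers}
Methods such as AdamW need not satisfy \eqref{eq:descent}. Theorems~2(b) and~3 still apply to them, but an analogue of Theorem~2(a) would need a different way to control the distance traveled.

\section{Conclusion}
The HySim bound is false as stated, because centroid weights can bias training even when the source and target coincide. Its inequality follows from one telescoping sum if descent stops at a gradient tolerance, and from one application of Hoeffding's inequality if the result is checked on held-out target data. Without such safeguards, the bound must account for the bias of the weights, and the term $LR\rho$ does so with the best possible coefficient.

\end{document}
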